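# The Exact Action-Value Gap of Imagination-Limited Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning must assign values to actions that the dataset never tried. Imagination-Limited Q-learning (ILQ) predicts these values with a dynamics model and caps them at the best in-sample value. Its known error bound is $(\varepsilon+\Delta+|\delta|)/(1-\gamma)$, where $\varepsilon$ is the one-step model error, $\Delta$ the one-step effect of leaving the behavior support, and $\delta$ an offset. We show that the worst-case error is exactly
$$\max\Big\{\max(\varepsilon,\Delta)-\delta,\ \min(\varepsilon,\Delta)+\frac{\delta}{1-\gamma}\Big\}.$$
A two-sided cap lowers the error to at most $\min(\varepsilon,\Delta)$. It is exactly minimax among all estimators, and remains minimax up to a logarithmic factor when in-sample transitions are estimated from data. We also extend the analysis to general function approximation with the ILQ training loss, which has no access to the behavior support. There too, model error outside the support is paid only once, even if the behavior model is misspecified.

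## 1 Introduction

Offline reinforcement learning (RL) learns from logged transitions, so a wrong value for an out-of-distribution (OOD) action is never corrected by trying that action. Two standard remedies exist. 1) Policy constraints keep the learner close to the data [Fujimoto et al., 2019; Kumar et al., 2019]. 2) Value regularization lowers OOD values [Kumar et al., 2020; Lyu et al., 2022]. Neither aims to estimate OOD values accurately.

Liu et al. [2025] proposed ILQ for that purpose. Their main result, Theorem 4, bounds the distance between the fixed point of their operator and the support-constrained optimal Q-function. The bound has order $r_{\max}/(1-\gamma)^2$, because each error is charged at every backup. It assumes a tabular critic, a known support, and exact transitions on that support. They leave function approximation as an open direction.

Our starting point is that the cap prevents OOD errors from accumulating. We obtain three improvements.

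1. **The exact gap** (Theorem 3). For the same operator, we remove a factor $1/(1-\gamma)$ from every model and distribution-shift term. The new bound is attained for every offset.
2. **The minimax gap** (Theorem 4). A two-sided operator replaces the larger of the two errors by the smaller one. No estimator has a better worst-case gap. We include the sampling error on the support.
3. **Function approximation** (Theorem 5). We bound the gap of a fitted actor-critic version of ILQ by its regression error on its own training distribution. The state-value guarantee needs no support oracle, no OOD model accuracy, and no data coverage of the actor's actions.

We also repair the convergence argument: the operator is not a $\gamma$-contraction, but its square is.

## 2 Background

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, reward function $|r|\le r_{\max}$, and discount $\gamma\in(0,1)$. Write
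$$H=\frac1{1-\gamma},\qquad R=Hr_{\max},\qquad Pv(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad x_+=\max(x,0).$$

### 2.1 Offline Reinforcement Learning

Let $\beta$ be the behavior policy and $B(s)=\{a:\beta(a|s)>0\}$. A pair $(s,a)$ is *supported* if $a\in B(s)$, and OOD otherwise. The estimation target, denoted $Q_{\beta^*}$ by Liu et al., is defined at all pairs by
$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_{a\in B(s)}Q^*(s,a).$$
We have $\|V^*\|_\infty\le R$. The advantage $\mathrm{Adv}=Q^*-V^*$ can be positive at OOD pairs. The *gap* of an estimate $Q$ is $\|Q-Q^*\|_\infty$. The learner has a model $(\hat r,\hat P)$ with $|\hat r|\le r_{\max}$.

## 3 Related Work

### 3.1 Model-free Offline RL

The idea that an in-sample ceiling protects supported values comes from MCQ [Lyu et al., 2022]. SVR [Mao et al., 2023] has unbiased supported values and underestimated OOD values. DMG [Mao et al., 2024] bounds in-sample overestimation. SQOG [Yao et al., 2025] copies the value of a nearby supported action, and Khan et al. [2023] derive intervals from smoothness for evaluation without overlap. Our two-sided operator combines these last two ideas with imagined values.

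Maxima over sampled behavior actions were studied in EMaQ [Ghasemipour et al., 2021]. MCQ bounds the overestimation in one such maximum by a term that stays positive when the behavior model is wrong. Theorem 5 allows recovery of $V^*$ despite a fixed error in that model.

Theorem 5 is an error-propagation result in the tradition of Munos [2007]. The offline version of Kumar et al. [2019] explicitly restricts the policies in the backup, which the ILQ loss does not do. Xie et al. [2021] give return guarantees for a pessimistic minimax critic, a different objective from ours. Our proof borrows the log-sum-exp potential of exponential weights [Cesa-Bianchi and Lugosi, 2006]. Averaged value iterates appear in Fu et al. [2019] and Vieillard et al. [2020].

### 3.2 Model-based Offline RL

MOPO and MOReL plan in penalized models [Yu et al., 2020; Kidambi et al., 2020]. DOSER [Wang et al., 2026] uses one-step predictions, as ILQ does. Its analysis concerns a different operator and also charges the model error at every backup.

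The sampling rate $R\sqrt{H/n}$ in Theorem 4 is known for fully covered MDPs [Azar et al., 2013; Li et al., 2020; Zurek and Chen, 2024], where Zurek and Chen [2026] also settle the logarithm for policy learning. We do not claim that rate as new. Our self-contained proof of it uses the leave-one-out device of Agarwal et al. [2020].

## 4 Sharp Analysis of Imagination-Limited Q-learning

Subsections 4.1 and 4.2 treat the original operator, Subsection 4.3 the minimax operator, and Subsection 4.4 the fitted algorithm. Proofs are in the Appendix.

### 4.1 Imagination-Limited Bellman Operator

**Definition 1** (Liu et al., 2025). With $V_Q(s)=\max_aQ(s,a)$, the Imagination-Limited Bellman (ILB) operator is
$$
\mathcal TQ(s,a)=\begin{cases}(r+\gamma PV_Q)(s,a),&a\in B(s),\\[2pt]
\min\big\{(\hat r+\gamma\hat PV_Q)(s,a),\ \max_{a'\in B(s)}Q(s,a')\big\}+\delta,&\text{otherwise.}\end{cases}
$$

Liu et al. write the maximum in $V_Q$ as $\max_{a\sim\pi}$, the notation they also use for the Bellman optimality operator. We therefore take it over all actions. Our upper bounds hold with the same proofs for any fixed candidate sets containing an optimal supported action. Section 5 shows why such a condition is needed.

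**Theorem 1 (Convergence).** *The operator $\mathcal T$ need not be a contraction in the sup norm, but $\mathcal T^2$ is a $\gamma$-contraction. Hence the iterates of $\mathcal T$ converge to a unique fixed point $Q_{\rm ILB}$.*

This corrects Theorem 1 of Liu et al., on which the proof of their gap bound relies.

### 4.2 Theoretical Analysis

We first locate the fixed point without any accuracy assumption. Define
$$Q^\circ=\begin{cases}Q^*&\text{at supported pairs},\\ \min\{\hat r+\gamma\hat PV^*,\,V^*\}+\delta&\text{at OOD pairs}.\end{cases}$$

**Theorem 2.** *For every model, $Q^\circ\le Q_{\rm ILB}\le Q^\circ+\gamma H\delta_+$. In particular, $Q_{\rm ILB}=Q^\circ$ when $\delta\le0$.*

Now assume the following for each OOD pair $(s,a)$ and each $a'\in B(s)$.

- **(A1) Model error.** $|\hat r(s,a)-r(s,a)|\le e_r$ and $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le e_P$.
- **(A2) Proximity.** $|r(s,a)-r(s,a')|\le d_r$ and $\|P(\cdot|s,a)-P(\cdot|s,a')\|_1\le d_P$.

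These are the inequalities behind Theorem 4 of Liu et al. In their notation, $e_r=\zeta_r/\sqrt D$, $e_P=\zeta_P/\sqrt D$, $d_r=\ell\epsilon_\pi$ and $d_P=|\mathcal S|\epsilon_P$. Like their proof, our Theorem 3 uses (A2) only for an optimal supported $a'$. Put
$$\varepsilon=e_r+\gamma Re_P,\qquad\Delta=d_r+\gamma Rd_P.$$
Their bound then reads
$$\|Q_{\rm ILB}-Q^*\|_\infty\le H(\varepsilon+\Delta+|\delta|).\tag{1}$$
For lower bounds, call the tolerances *admissible* if $e_r,d_r\le r_{\max}$ and $e_P,d_P\le1$.

**Theorem 3 (Exact action-value gap).** *Under (A1) and (A2), for every $\delta\in\mathbb R$,*
$$\|Q_{\rm ILB}-Q^*\|_\infty\le G(\delta):=\max\big\{\max(\varepsilon,\Delta)-\delta,\ \min(\varepsilon,\Delta)+H\delta\big\}.$$
*For all admissible tolerances and all $\delta$, equality holds in some MDP with three states and two actions.*

For $\delta\le0$, this improves (1) by a factor of at least $H$, and the error on the support is zero. For every $\delta$, the transition errors have coefficient at most $r_{\max}/(1-\gamma)$. The best worst-case offset is $|\varepsilon-\Delta|/(H+1)$, whereas (1) suggests zero.

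### 4.3 Two-Sided Limitation

Even a perfect model leaves $G(0)=\Delta$, because the ceiling cuts off true positive advantages. We remove this bias and also drop the assumption that $P$ is known on the support.

Suppose that each supported pair comes with its reward and $n$ successor states, all drawn independently. Let $P_n$ be the empirical kernel. The case $n=\infty$ means $P_n=P$ on the support. Write $\mathrm{clip}_c(x;z)$ for the projection of $x$ onto $[z-c,z+c]$.

**Definition 2.** Fix radii $c_r,c_P\ge0$ and, for each OOD pair $(s,a)$, an anchor $\bar a\in B(s)$. Let $v_Q(s)=\max_{a\in B(s)}Q(s,a)$. The *two-sided operator* returns $r+\gamma P_nv_Q$ at supported pairs. At OOD pairs it returns
$$\mathrm{clip}_{c_r}\big(\hat r(s,a);\,r(s,\bar a)\big)+\gamma\,\mathrm{clip}_{Rc_P}\big(\hat Pv_Q(s,a);\,P_nv_Q(s,\bar a)\big).$$

For $\zeta\in(0,1)$, set
$$G^*=\min(e_r,d_r)+\gamma R\min(e_P,d_P),\qquad \sigma_n=8R\sqrt{\frac{H\log(6n|\mathcal S||\mathcal A|/\zeta)}n},\qquad\sigma_\infty=0.$$
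Note that $G^*\le\min(\varepsilon,\Delta)$.

**Theorem 4 (Minimax action-value gap).** *The two-sided operator is a $\gamma$-contraction. Under (A2), with probability at least $1-\zeta$, the following hold for every model satisfying (A1).*

1. *The ILB fixed point computed with $P_n$ has gap at most $G(\delta)+\sigma_n$.*
2. *The two-sided fixed point with $c_r=d_r\mathbf 1\{e_r\le d_r\}$ and $c_P=d_P\mathbf 1\{e_P\le d_P\}$ has gap at most $G^*+\sigma_n$.*
3. *With $(c_r,c_P)=(d_r,d_P)$, which needs no knowledge of the model error, its gap is at most $2G^*+\sigma_n$.*

*Conversely, fix admissible tolerances. Consider any estimator given the tolerances, the support, the data and the model at OOD pairs. On some instance satisfying (A1) and (A2), with probability at least $1/4$, its gap is at least*
$$\max\Big\{G^*,\ \frac{\gamma R}{18}\min\big(1,\sqrt{H/n}\big)\Big\}.$$

In the setting of (1), where $n=\infty$, the minimax gap is thus exactly $G^*$. For $\gamma\ge1/2$ and $n\ge H$, it is $G^*+R\sqrt{H/n}$ up to constants and a logarithm. Parts 2 and 3 use (A2) only at the anchor.

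### 4.4 The Fitted ILQ Algorithm

The ILQ algorithm never tests whether an action is supported. It applies the capped target to all of the actor's actions, and builds the cap from $M$ samples of a learned behavior model $\hat\beta$. We keep both features.

Let $\mu$ be the state distribution of the data. Fix $\eta\in(0,1)$, $\tau\in(0,1]$, $\alpha>0$, and $Q_0$ with $\|Q_0\|_\infty\le R$.

**Algorithm 1 (Fitted ILQ).** For $k=0,1,\dots,K$:

1. Set $\pi_k(a|s)\propto e^{Q_k(s,a)/\alpha}$, $V_k=\mathbb E_{\pi_k}Q_k$, and $\hat T_k=\hat r+\gamma\hat PV_k$.
2. Let $Z_k(s)=\max_{m\le M}Q_k(s,a_m)$, with independent $a_m\sim\hat\beta(\cdot|s)$.
3. By any method, fit a function $f_k$ with $\|f_k\|_\infty\le R$ to the loss
$$\eta\,\mathbb E_{\mu,\beta,P}\big(f(s,a)-r(s,a)-\gamma V_k(s')\big)^2+(1-\eta)\,\mathbb E_{\mu,\pi_k}\big(f(s,a)-\min\{\hat T_k(s,a),Z_k(s)\}-\delta\big)^2.$$
4. Set $Q_{k+1}=(1-\tau)Q_k+\tau f_k$.

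This idealizes the published algorithm in three ways. It uses one critic, it averages functions instead of network weights, and its actor exactly maximizes the entropy-regularized objective for the averaged critic.

Put $T_k=r+\gamma PV_k$, $\rho_k=\eta\beta+(1-\eta)\pi_k$ and $w_k=\eta\beta/\rho_k$. The regression function of the loss is
$$t_k=w_kT_k+(1-w_k)\big(\mathbb E\min\{\hat T_k,Z_k\}+\delta\big).\tag{2}$$
Let $\bar e=|\hat r-r|+\gamma R\|\hat P-P\|_1$ be the pointwise model error. We measure both learning errors on their training distributions:
$$\mathcal E^2=\frac1K\sum_{k<K}\mathbb E_{\mu,\rho_k}(f_k-t_k)^2,\qquad\varepsilon_{\rm data}^2=\mathbb E_{\mu,\beta}\,\bar e^{\,2}.$$

We drop (A1) and (A2), and assume instead:

- **(A3) Overlap.** At every state, $\min\{\beta,\hat\beta\}$ has total mass at least $\omega>0$. It puts mass at least $b>0$ on actions with $\mathrm{Adv}\ge-g$, where $g\ge0$.

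A state distribution $\nu$ is *$C$-covered* if every stationary deterministic policy using only supported actions, started from $\nu$, has normalized discounted state occupancy at most $C\mu$. This condition does not involve the actor. Finally, define
$$\kappa=\frac{1-\eta}{\eta},\qquad q=\frac1{1+\kappa M/\omega},\qquad p=\frac{\omega^Mq}2,\qquad\Gamma=\sqrt{\frac M{\omega\eta(1-\eta)}}.$$

**Theorem 5 (Action-value gap with function approximation).** *Assume (A3) and $M\ge1/b$. Let $\Lambda\ge1$ and $K=\lceil H\Lambda\rceil\lceil\Lambda/(\tau p)\rceil$. There is a function $\Phi$ on $\mathcal S$ with $|V_K-V^*|\le\Phi$ such that, at every pair,*
$$|t_K-Q^*|\le(1-w_K)\big(\max\{\bar e,\mathrm{Adv}\}+|\delta|\big)+\Phi+\gamma P\Phi.\tag{3}$$
*For every $C$-covered $\nu$,*
$$
\begin{aligned}
\mathbb E_\nu\Phi\le{}&H\big(g+6Re^{-\Lambda}\big)+\frac{2H}q\Big(2Re^{-bM}+\sqrt{C/b}\;\varepsilon_{\rm data}\Big)\\
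&+\frac{4H}p\Big(|\delta|+\alpha\log|\mathcal A|+\frac{2\tau R^2}\alpha+\Gamma\Lambda\sqrt{CH}\;\mathcal E\Big).
\end{aligned}\tag{4}
$$

The OOD model error is absent from (4). It enters (3) with coefficient at most one, and only at the pair being evaluated. To average (3) over test pairs, apply (4) to the distributions of their states and of their successors. The critic $f_K$ differs from $t_K$ by its own regression error.

The behavior model need not be consistent. Suppose $\delta=g=\varepsilon_{\rm data}=0$, and fix any positive $\omega$ and $b$. Choosing $M,\Lambda,\alpha,\tau$ in that order makes every term of (4) except the regression term arbitrarily small. A good behavior model improves the constants: if $\omega\ge1-1/(2M)$, then $1/p\le4(1+2\kappa M)$.

The standard least-squares argument controls the regression term.

**Corollary 1.** *Fix the two models. Let each $f_k$ minimize the empirical loss on $N$ fresh examples over a finite class $\mathcal F$ of functions bounded by $R$. Suppose $\min_{f\in\mathcal F}\mathbb E_{\mu,\rho_k}(f-t_k)^2\le\varepsilon_{\mathcal F}^2$ for all $k$. With probability at least $1-\zeta$, Theorem 5 holds with*
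$$\mathcal E^2\le3\varepsilon_{\mathcal F}^2+O\Big(\frac{(R+|\delta|)^2\log(2K|\mathcal F|/\zeta)}N\Big).$$

## 5 Ablation Examples

We report no experiments. Three exact examples show what fails when an ingredient is removed. Each has one state, zero true rewards and $B=\{0\}$, so $Q^*=0$.

**Without a supported candidate.** Freeze the backup of Definition 1 at an OOD action $1$, with $\hat r(1)=-e_r$ and $\delta=0$. The fixed point has $Q(1)=-He_r$, so the factor $H$ returns. Adding the supported actions to the candidates restores Theorem 3.

**Without a slow target.** Take three actions, exact models, $\delta=0$, $\tau=1$ and $Q_0=(0,R,0)$. Let $f_k=t_k$, except that $f_k=R$ at the OOD action where $Q_k\le\gamma R$. By induction $0\le t_k\le\gamma R$, and the value $R$ alternates between the two OOD actions. The misfitted action has actor probability at most $e^{-r_{\max}/\alpha}$. Hence $\mathcal E\le Re^{-r_{\max}/(2\alpha)}$, while $V_k\ge R-\alpha\log3$ for all $k$. So the term involving $\tau$ cannot be dropped from (4).

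**With a positive offset and a wrong behavior model.** Take two actions, $\hat\beta(0)=\omega$, $\hat r=(0,r_{\max})$ and $0<\delta\le\omega^Mr_{\max}$. Put $x=H\delta/\omega^M\le R$ and $Q_k=f_k=(\gamma x,x)$. Then $\mathbb EZ_k=x-\delta$ and $r_{\max}+\gamma x\ge x$. As $\alpha\to0$, (2) gives $t_k\to(\gamma x,x)$. Thus $\mathcal E\to0$ while $V_k\to x$, and the offset is amplified by $H\omega^{-M}$.

## 6 Conclusion

The worst-case gap of the ILB operator is $G(\delta)$, and the best gap achievable by any estimator is $G^*$. In both, OOD model error is not amplified by the horizon. With a slowly moving target, this remains true under function approximation and without knowledge of the support.

## A Appendix

### A.1 Detailed Theoretical Analysis

#### Proof of Theorem 1

Take one state, $B=\{0\}$, and an OOD action $1$ with $\hat r(1)=r_{\max}$. The constant functions $0$ and $r_{\max}$ are mapped, at action $1$, to $\delta$ and $r_{\max}+\delta$. Their distance does not shrink.

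In general, let $d=\|Q-Q'\|_\infty$. Maxima, minima and averages are nonexpansive. So $\mathcal TQ$ and $\mathcal TQ'$ differ by at most $d$ everywhere, and by at most $\gamma d$ on the support. In a second application, the true and imagined backups differ by at most $\gamma d$. The caps do too, since they read only supported entries.

Hence $\mathcal T^2$ is a $\gamma$-contraction with a unique fixed point $\bar Q$. Since $\mathcal T\bar Q$ is also fixed by $\mathcal T^2$, it equals $\bar Q$. Both the even and the odd iterates converge to $\bar Q$. ∎

#### Proof of Theorem 2

We have $V^*\le V_{Q^\circ}\le V^*+\delta_+$, and the cap computed from $Q^\circ$ is $V^*$. Therefore $\mathcal TQ^\circ\ge Q^\circ$. The constant $c=\gamma H\delta_+$ satisfies $\gamma(\delta_++c)=c$, so $\mathcal T(Q^\circ+c)\le Q^\circ+c$. The operator $\mathcal T$ is monotone. Iterating both inequalities and applying Theorem 1 proves the claim. ∎

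#### Proof of Theorem 3

*Upper bound.* At an OOD pair, let $e=\hat r-r+\gamma(\hat P-P)V^*$. By (A1), $|e|\le\varepsilon$. By (A2) at an optimal supported action, $|\mathrm{Adv}|\le\Delta$. Since $Q^\circ-Q^*=\min\{e,-\mathrm{Adv}\}+\delta$, Theorem 2 gives
$$-\max(\varepsilon,\Delta)+\delta\le Q_{\rm ILB}-Q^*\le\min(\varepsilon,\Delta)+\delta+\gamma H\delta_+.$$
On the support, the error lies in $[0,\gamma H\delta_+]$. For $\delta>0$, the bound follows from $1+\gamma H=H$. For $\delta\le0$, all errors are at most $\max(\varepsilon,\Delta)-\delta=G(\delta)$ in absolute value.

*Equality.* Use states $o,+,-$. The states $\pm$ are absorbing with reward $\pm r_{\max}$ under both actions, so $V^*(\pm)=\pm R$.

An action at $o$ has *type* $(x,t)$ if it pays $x$ and moves to $\pm$ with probability $(1\pm t)/2$. Its value is $x+\gamma Rt$. Two types have transition distance $|t-t'|$ in $\ell_1$. At $o$, action $0$ is supported with type $(0,0)$, and action $1$ is OOD. Admissibility makes all types below valid.

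For the first branch, give action $1$ true type $(d_r,d_P)$ and model type $(d_r-e_r,d_P-e_P)$. Let both actions be supported at $\pm$. Then $Q_{\rm ILB}(o,1)=\min\{\Delta-\varepsilon,0\}+\delta$ and $Q^*(o,1)=\Delta$. The error is $\delta-\max(\varepsilon,\Delta)$.

The second branch matters only for $\delta>0$. Give action $1$ true type $(-d_r,-d_P)$ and model type $(e_r-d_r,e_P-d_P)$. At $\pm$, make action $1$ OOD with an exact model. Substitution verifies the fixed point
$$Q_{\rm ILB}(\pm,0)=\pm R+\gamma H\delta,\qquad Q_{\rm ILB}(\pm,1)=\pm R+H\delta,$$
$$Q_{\rm ILB}(o,0)=\gamma H\delta,\qquad Q_{\rm ILB}(o,1)=\min\{\varepsilon-\Delta,0\}+H\delta.$$
Since $Q^*(o,1)=-\Delta$, the error is $\min(\varepsilon,\Delta)+H\delta$. ∎

For Theorem 4, let $V_n$ solve $V_n(s)=\max_{a\in B(s)}(r+\gamma P_nV_n)(s,a)$.

**Lemma 1.** *With probability at least $1-\zeta$, $\|V_n-V^*\|_\infty\le\sigma_n$, and $|P_nV_n-PV^*|\le\sigma_n$ at all supported pairs.*

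*Proof.* Assume $H\le n<\infty$, since the claim is otherwise trivial. Rescale the rewards to $[0,1]$, so that values lie in $[0,H]$. Put $\iota=\log(6n|\mathcal S||\mathcal A|/\zeta)\ge1$ and $\lambda=\sqrt{\iota/(nH)}$.

For $f$ independent of the samples at a given pair, Markov's inequality shows that
$$P_nf\le\lambda^{-1}\log Pe^{\lambda f}+\iota/(\lambda n)$$
fails at that pair with probability at most $e^{-\iota}$.

Let $V^{s,v}$ solve the equation for $V_n$ with coordinate $s$ frozen at $v\in[0,H]$. It is independent of the samples at $s$, and $V^{s,V_n(s)}=V_n$. It is 1-Lipschitz in $v$, because
$$\|V^{s,v}-V^{s,v'}\|_\infty\le\max\{|v-v'|,\ \gamma\|V^{s,v}-V^{s,v'}\|_\infty\}.$$

At each supported $(s,a)$, apply the tail bound to $V^{s,v}$ and $H-V^{s,v}$ for $v\in\{0,H/n,\dots,H\}$. Both of its sides are 1-Lipschitz in $f$. Rounding $V_n(s)$ to the grid gives, at all supported pairs,
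$$P_nf\le\lambda^{-1}\log Pe^{\lambda f}+z\quad\text{for }f\in\{V_n,\,H-V_n\},\qquad z=\frac\iota{\lambda n}+\frac Hn.\tag{5}$$
Hoeffding's inequality also gives $|(P_n-P)V^*|\le H\sqrt{\iota/(2n)}$ at these pairs. The total failure probability is at most $(2n+4)|\mathcal S||\mathcal A|e^{-\iota}\le\zeta$.

We next claim the following. If $P'$ is a Markov kernel on states, $u\ge0$, $0\le f\le H$, and $f\le u+z+\gamma\lambda^{-1}\log P'e^{\lambda f}$, then
$$f\le(I-\gamma P')^{-1}u+Hz+\lambda H^2.\tag{6}$$
Let $\phi(x)=(e^{\lambda x}-1)/\lambda$ and $y=\lambda^{-1}\log P'e^{\lambda f}$. On $[0,H]$, the function $\phi$ is convex and increasing, with $\phi(0)=0$ and $\phi'\le e^{\lambda H}$. Also $\phi(y)=P'\phi(f)$. Thus
$$\phi(f)\le\phi(\gamma y)+e^{\lambda H}(f-\gamma y)_+\le\gamma P'\phi(f)+e^{\lambda H}(u+z).$$
Iterating gives $f\le\phi(f)\le e^{\lambda H}[(I-\gamma P')^{-1}u+Hz]$. Now (6) follows from $e^{-\lambda H}f\ge f-\lambda H^2$.

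By (5), the claim applies to $(f,u)=(V_n,r)$ along an empirically optimal supported policy, whose true value is at most $V^*$. It also applies to $(f,u)=(H-V_n,1-r)$ along a truly optimal supported policy. Together these give
$$\|V_n-V^*\|_\infty\le Hz+\lambda H^2\le3H\sqrt{H\iota/n}.$$
Adding the Hoeffding term bounds $|P_nV_n-PV^*|$ by $4H\sqrt{H\iota/n}$. Multiplying by $2r_{\max}$ restores the original scale. ∎

#### Proof of Theorem 4

*Upper bounds.* The value $\mathrm{clip}_c(x;z)$ is the median of $z-c$, $x$ and $z+c$. It is therefore 1-Lipschitz in $(x,z)$ for the sup norm, which proves contraction.

Work on the event of Lemma 1. The empirical version of $Q^\circ$ is within $\sigma_n$ of $Q^\circ$. Applying Theorem 2 with $P_n$ widens the error intervals in the proof of Theorem 3 by at most $\sigma_n$ on each side. This proves part 1.

The two-sided fixed point has $v_Q=V_n$, so its supported error is at most $\sigma_n$. At an OOD pair, replacing $(\hat PV_n,P_nV_n)$ by $(\hat PV^*,PV^*)$ changes its value by at most $\sigma_n$.

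After this replacement, each clip estimates a number $t$ from inputs with $|x-t|\le e$ and $|z-t|\le d$. Here $(e,d)$ is $(e_r,d_r)$ or $(Re_P,Rd_P)$. With radius $0$, the error is at most $d$. With radius $d$, the interval contains $t$, so the error is at most $\min(e,2d)$. Parts 2 and 3 follow.

*Lower bound $G^*$.* In the three-state construction, give action $1$ at $o$ model type $(0,0)$ and true type $\pm(\min(e_r,d_r),\min(e_P,d_P))$. The estimator's input has the same law in both instances, for every $n\le\infty$. The true values are $\pm G^*$. In one instance, the error is at least $G^*$ with probability at least $1/2$.

*Sampling lower bound.* We use the usual self-loop construction [Azar et al., 2013], with a single action. One state pays $r_{\max}$ and, with probability $t$, leaves for an absorbing state with reward zero. Its value is $r_{\max}/(1-\gamma+\gamma t)$.

Compare $t_0=1/(2H)$ with $t_1=(1-x)t_0$, where $x=\frac12\min(1,\sqrt{H/n})$. Both denominators are at most $3/(2H)$, so the values differ by at least $2\gamma xR/9$. The Kullback–Leibler divergence between the data laws is at most
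$$\frac{n(t_0-t_1)^2}{t_0(1-t_0)}\le\frac{nx^2}H\le\frac14.$$
By Pinsker's inequality, their total variation distance is below $1/2$. So in one of the two instances, the error is at least $\gamma xR/9$ with probability at least $1/4$. ∎

#### Proof of Theorem 5

We omit the state argument when it is fixed.

**Step 1: Weights and residuals.** Let $\bar\beta$ be the normalization of $\min\{\beta,\hat\beta\}$. Let $\pi^\circ$ be its normalized restriction to $\{\mathrm{Adv}\ge-g\}$. By (A3), both $\omega\bar\beta$ and $b\pi^\circ$ are at most $\min\{\beta,\hat\beta\}$. Write $\bar{\mathbb E}$ for expectation over $M$ independent draws $a_m\sim\bar\beta$.

On the support, $w_k=1/(1+\kappa\pi_k/\beta)$. Bounding a maximum by a sum gives $\bar{\mathbb E}\max_m(\pi_k/\beta)(a_m)\le M/\omega$. Also $\mathbb E_{\pi^\circ}(\pi_k/\beta)\le1/b\le M/\omega$. Jensen's inequality yields
$$\bar{\mathbb E}\min_mw_k(a_m)\ge q,\qquad\mathbb E_{\pi^\circ}w_k\ge q.\tag{7}$$

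Let $\xi_k=f_k-t_k$ and $\chi_k(s)^2=\mathbb E_{\rho_k}\xi_k^2$. We have $\pi_k\le\rho_k/(1-\eta)$, $\bar\beta\le\rho_k/(\omega\eta)$ and $\pi^\circ\le\rho_k/(b\eta)$. By Cauchy–Schwarz,
$$\max\Big\{\mathbb E_{\pi_k}|\xi_k|,\ \ \bar{\mathbb E}\max_m|\xi_k(a_m)|,\ \ \mathbb E_{\pi^\circ}|\xi_k|\Big\}\le\Gamma\chi_k.\tag{8}$$

**Step 2: The actor's potential.** Put $h=\alpha\log|\mathcal A|$ and $\Psi_k=\alpha\log\sum_ae^{Q_k(a)/\alpha}$. The difference $\Psi_k-V_k$ is $\alpha$ times the entropy of $\pi_k$. Hence
$$\Psi_k-h\le V_k\le\max_aQ_k(a)\le\Psi_k.$$
Moreover, $\Psi_{k+1}-\Psi_k=\alpha\log\mathbb E_{\pi_k}e^{\tau(f_k-Q_k)/\alpha}$, and $|f_k-Q_k|\le2R$. Hoeffding's lemma and $V_k\ge\Psi_k-h$ give
$$\Psi_{k+1}\le(1-\tau)\Psi_k+\tau\big(\mathbb E_{\pi_k}f_k+h+2\tau R^2/\alpha\big).\tag{9}$$
This controls all entries of $Q_{k+1}$ from above, using $f_k$ only under a distribution on which it was trained.

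**Step 3: The induction.** Set $c_0=|\delta|+h+2\tau R^2/\alpha$ and
$$\Xi(s)=(2R+h)e^{-\Lambda}+\frac{c_0}p+\frac{2Re^{-bM}+\mathbb E_{\pi^\circ}\bar e}q+\Gamma\Big(\frac\tau p\sum_{k<K}\chi_k^2\Big)^{1/2}.$$
Let $W\ge0$ solve the support-constrained Bellman equation
$$W(s)=g+h+2\Xi(s)+\gamma\max_{a\in B(s)}PW(s,a).$$
Put $\Phi_j=W+2R\gamma^j$, $J=\lceil\Lambda/(\tau p)\rceil$ and $j_*=\lceil H\Lambda\rceil$. We prove by induction on $j\le j_*$ that
$$|V_k-V^*|\le\Phi_j\qquad\text{for all }jJ\le k\le K.\tag{10}$$

The case $j=0$ holds because $\|Q_k\|_\infty\le R$. Assume (10) for some $j<j_*$. Fix a state and put
$$y=\gamma\max_{a\in B(s)}P\Phi_j(s,a),\qquad v^+=V^*+y,\qquad v^-=V^*-g-y.$$
Then $\Phi_{j+1}=y+g+h+2\Xi$. For $jJ\le k\le K$, we have $T_k\le v^+$ on $B(s)$, and $T_k\ge v^-$ on the support of $\pi^\circ$.

**Step 4: Overestimation.** Let $\theta=\omega^M/2$ and $L_k=\bar{\mathbb E}\max_mQ_k(a_m)$. Define
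$$X_k=\theta(L_k-v^+)_++(1-\theta)(\Psi_k-v^+)_+\le2R+h.$$
The product measures satisfy $\hat\beta^{\otimes M}\ge\theta\bar\beta^{\otimes M}$, and $Z_k\le\Psi_k$ always. Thus
$$\mathbb EZ_k\le\theta L_k+(1-\theta)\Psi_k\le v^++X_k.$$
Since $w_k=0$ off the support, (2) gives, at every action,
$$f_k-v^+\le(1-w_k)X_k+|\delta|+|\xi_k|.$$
Convexity of the maximum, together with (7) and (8), now gives
$$(L_{k+1}-v^+)_+\le(1-\tau)(L_k-v^+)_++\tau\big[(1-q)X_k+c_0+\Gamma\chi_k\big].$$
Similarly, (8) and (9) give
$$(\Psi_{k+1}-v^+)_+\le(1-\tau)(\Psi_k-v^+)_++\tau\big[X_k+c_0+\Gamma\chi_k\big].$$
Add these with weights $\theta$ and $1-\theta$. Since $p=\theta q$,
$$X_{k+1}\le(1-\tau p)X_k+\tau(c_0+\Gamma\chi_k).\tag{11}$$

**Step 5: Underestimation.** Define $Y_k=\mathbb E_{\pi^\circ}(v^--Q_k)_+\le2R$. Write $\hat\beta$ as a mixture with weight $b$ on $\pi^\circ$. Except with probability at most $e^{-bM}$, one of the $M$ draws uses that component. The first such draw has law $\pi^\circ$. Therefore
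$$\mathbb E(v^--Z_k)_+\le Y_k+2Re^{-bM}.\tag{12}$$
On the support of $\pi^\circ$, we have $\hat T_k\ge v^--\bar e$. It follows that $v^--\min\{\hat T_k,Z_k\}\le\bar e+(v^--Z_k)_+$. By (2) and (12), at these actions,
$$(v^--f_k)_+\le(1-w_k)Y_k+2Re^{-bM}+\bar e+|\delta|+|\xi_k|.$$
Average over $\pi^\circ$, and use convexity, (7) and (8):
$$Y_{k+1}\le(1-\tau q)Y_k+\tau\big(2Re^{-bM}+\mathbb E_{\pi^\circ}\bar e+c_0+\Gamma\chi_k\big).\tag{13}$$

**Step 6: Closing the induction.** For $k\le K$, Cauchy–Schwarz gives
$$\tau\sum_{i<k}(1-\tau p)^{k-1-i}\chi_i\le\Big(\frac\tau p\sum_{i<K}\chi_i^2\Big)^{1/2}.$$
Unroll (11) and (13) from time $jJ$, using $q\ge p$ and $(1-\tau p)^J\le e^{-\Lambda}$. This yields $X_k,Y_k\le\Xi$ for $(j+1)J\le k\le K$. Since $1-\theta\ge1/2$, for these $k$ we have
$$V_k\le\Psi_k\le v^++2\Xi,\qquad V_k\ge\mathbb E_{\pi^\circ}Q_k-h\ge v^--\Xi-h.$$
This proves (10) for $j+1$. Take $\Phi=\Phi_{j_*}$.

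**Step 7: Proof of (3).** At every pair, $|T_K-Q^*|\le\gamma P\Phi$ and $|\hat T_K-Q^*|\le\bar e+\gamma P\Phi$. Applying (12) in the last induction step gives
$$\mathbb E(V^*-Z_K)_+\le g+y+Y_K+2Re^{-bM}\le g+y+2\Xi\le\Phi.$$
We also have
$$\min\{\hat T_K,V^*\}-(V^*-Z_K)_+\le\min\{\hat T_K,Z_K\}\le\hat T_K.$$
Consequently,
$$-\max\{\bar e,\mathrm{Adv}\}-\gamma P\Phi-\Phi\le\mathbb E\min\{\hat T_K,Z_K\}-Q^*\le\bar e+\gamma P\Phi.$$
Substitution into (2) proves (3).

**Step 8: Proof of (4).** A stationary deterministic supported policy attains $W$. Let $d\le C\mu$ be its normalized occupancy from $\nu$. Then
$$\mathbb E_\nu\Phi\le H\,\mathbb E_d(g+h+2\Xi)+2Re^{-\Lambda}.$$
Cauchy–Schwarz gives $\mathbb E_d\mathbb E_{\pi^\circ}\bar e\le\sqrt{C/b}\,\varepsilon_{\rm data}$. Since $\tau K\le4H\Lambda^2/p$, it also gives
$$\mathbb E_d\Big(\frac\tau p\sum_{k<K}\chi_k^2\Big)^{1/2}\le\sqrt{\frac{C\tau K}p}\,\mathcal E\le\frac{2\Lambda\sqrt{CH}}p\,\mathcal E.$$
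Finally, $h+2he^{-\Lambda}\le2h\le c_0/p$. Collecting terms proves (4). ∎

#### Proof of Corollary 1

Each example is drawn from the first part of the loss with probability $\eta$, and from the second part otherwise. Given the past, its label $y$ has regression function $t_k$ and satisfies $|y|\le\bar R:=R+|\delta|$.

The excess loss $(f-y)^2-(t_k-y)^2$ has mean $D_f=\mathbb E_{\mu,\rho_k}(f-t_k)^2$. Its absolute value is at most $4\bar R^2$, and its second moment is at most $16\bar R^2D_f$. Apply Bernstein's inequality and a union bound over $f$ and $k<K$. With probability at least $1-\zeta$, each empirical mean is within
$$D_f/2+O\big(\bar R^2\log(2K|\mathcal F|/\zeta)/N\big)$$
of $D_f$. Comparing $f_k$ with the best element of $\mathcal F$ and averaging over $k$ proves the claim. ∎

### A.2 Limitations of Theoretical Results

Like the theorem they improve, our results concern value estimates and do not bound the actor's return. In particular, the two-sided operator may rank an OOD action first. Theorems 3 and 4 have matching lower bounds, but we do not claim that the dependence of (4) on $H$ and $M$ is optimal. Theorem 5 concerns the idealized Algorithm 1. It requires state coverage of supported policies, and it is informative only when the function class fits the targets well.
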